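# A positive measure on replica vectors and the entropy of finite connectivity spin-glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replicated Ising system can be viewed as a gas on the $2^n$ replica vectors, with a model-independent entropy $-\sum c\ln c$. We show that, for any finite number of steps of replica symmetry breaking, the continuation of the sum over these vectors to $n<0$ is an integral against an explicit positive measure of mass $2^n$. The limit $n\to0$ turns the entropy into an explicit convex functional. Combined with the Mézard–Parisi formula, it gives the exact free-energy of Poissonian random $K$-SAT, and of diluted even-spin models with $\pm1$ or Gaussian couplings, at positive temperature and zero field. These free-energies are therefore concave in the clause density, and the ground-state energy of $K$-SAT is convex. We also prove that the Sherrington–Kirkpatrick free-energy bounds that of these two-spin models at every mean connectivity $d$. As a by-product, the maximum cut of $G(N,d/N)$ is at most $N(d/4+P_*\sqrt{d/4})+o(N)$ with high probability for every $d$, where $P_*$ is Parisi's constant.

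## I. Introduction

Mean-field spin-glasses come in two families. In infinite-connectivity (IC) models, such as the Sherrington–Kirkpatrick (SK) model, cavity fields are Gaussian. In finite-connectivity (FC) models, such as the Viana–Bray model [2] and random $K$-SAT, replica symmetry breaking (RSB) requires a hierarchy of field distributions.

Monasson [1] proposed one description for both. After replication, the sites form a gas on the $2^n$ levels $\vec\sigma\in\{\pm1\}^n$, with occupation densities $c(\vec\sigma)$. The model enters only through an energy, while the entropy $-\sum c\ln c$ is common to all models. For one step of RSB, he continued this entropy to $n\to0$ as a formal double path integral.

The rigorous theory has followed the cavity formulation [3] instead. The Mézard–Parisi functional is an upper bound [4,5], and its infimum is now known to be exact [6,7]. The satisfiability threshold has also been determined [8]. In that functional, however, the connectivity and the clause law sit inside the site term. This makes different models hard to compare, and gives no meaning to the gas at $n\to0$.

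In this paper we construct the levels and their measure, for any finite number of RSB steps (Section II). The construction is self-contained. It shows that, after division by $n$, all non-trivial levels carry weights of one sign. This makes the entropy convex instead of concave, and it can happen only if the break-points, assumed positive, obey Parisi's inequalities.

In Sections III and IV we prove, using [6], that "entropy plus energy" gives the exact free-energy of $K$-SAT and of the standard diluted even-spin models. We also confirm the expectation in [1] that a full functional order parameter is needed: for $K$-SAT and the $\pm1$ Viana–Bray model at positive temperature, every non-trivial one-step solution has a support of infinite dimension.

Section V uses the common entropy to compare models. We obtain concavity in the density, a comparison between fixed even connectivity and Poissonian connectivity, and the SK bound. The Viana–Bray free-energy was known to approach the SK value as $d\to\infty$ [11], and the maximum cut was known up to an error $o(\sqrt d)N$ [12]. We show that the IC value is an upper bound for every $d$.

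Our point of view is that of harmonic analysis on semigroups with involution [15]. The inductive step resembles the stability of kernels of hyperbolic type under fractional powers [16]. Convexity of the one-spin term and Legendre-type formulas appear for Gaussian models with centred Ising spins in [17]. The closest FC precedent we know is the convexity calculation for survey propagation used in [8].

## II. The levels of a replicated Ising spin

### A. Messages and the replica trace

Fix $r\ge0$ and break-points $0<m_1<\dots<m_r<m_{r+1}=1$. Let $x_1,\dots,x_r$ be independent random variables in standard Borel spaces, and let $E_l$ be the average over $x_l$. For a positive function $X$ of these variables, put
$$X_r=X,\qquad X_{l-1}=(E_lX_l^{m_l})^{1/m_l},\qquad \|X\|=X_0 . \tag{1}$$

A *message* is a pair $f=(f_+,f_-)$ of such functions, with finite moments of all real orders. Its flip is $f^*=(f_-,f_+)$. The product $fg=(f_+g_+,f_-g_-)$ is always formed with independent variables, so that the variable of $fg$ at step $l$ is a pair. We write
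$$[f]=\ln\|f_++f_-\|,\qquad \ell(f)=\tfrac12\ln\big(\|f_+\|\,\|f_-\|\big). \tag{2}$$
By independence, $\ell(fg)=\ell(f)+\ell(g)$.

To see the link with replicas, suppose for a moment that $n,m_1,\dots,m_r$ are integers, each dividing the previous one. Group the replicas into nested blocks, and let those in one block of size $m_l$ share a copy of $x_l$. The weight of the level $\vec\sigma$ is $\chi_{\vec\sigma}(f)=E\prod_a f_{\sigma^a}$. It is multiplicative in $f$, and
$$\sum_{\vec\sigma}\chi_{\vec\sigma}(f)=e^{n[f]} . \tag{3}$$
The right side makes sense for real $n$ and $m_l$. We now continue the left side.

### B. Continued replica vectors

Let $m_0=n\le0$ and $\theta_l=m_l/m_{l+1}$. We define sets of labelled trees, starting from $\mathbb T_{r+1}=\emptyset$. An element of $\mathbb T_l$ is a tuple $T=(s;T_1,\dots,T_k)$ with $s\in\mathbb R$, $k\ge0$ and $T_j\in\mathbb T_{l+1}$. In particular $k=0$ when $l=r$.

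Let $A_l,B_l,Z_l$ be the functions (1) built from $f_+$, $f_-$ and $f_++f_-$. For $T\in\mathbb T_l$, set
$$\chi_T(f)=A_l^{\,z}B_l^{\,\bar z}\prod_{j=1}^kE_{l+1}\chi_{T_j}(f),\qquad z=m_{l+1}\Big(\frac{\theta_l-k}{2}+is\Big). \tag{4}$$
This is the weight of a block with $k$ mixed sub-blocks. Its other sub-blocks are entirely $+$ or entirely $-$, and their numbers $(\theta_l-k)/2\pm is$ are complex conjugates.

The multiplicities of the trees are built from
$$W_\theta(k,ds)=\frac1{k!}\,\Big|\Gamma\Big(\frac{k-\theta}2+is\Big)\Big|^2\,\frac{ds}{2\pi}. \tag{5}$$
We define positive measures $\pi_l$ on $\mathbb T_l$ (for $l=0$, only when $n<0$) and $\omega$ on $\mathbb T_0$ by
$$\pi_l=\frac1{|\Gamma(-\theta_l)|}\sum_{k\ge0}W_{\theta_l}(k,ds)\otimes\pi_{l+1}^{\otimes k},\qquad
\omega=\frac1{m_1}\sum_{k\ge0}W_0(k,ds)\otimes\pi_1^{\otimes k}. \tag{6}$$
The density of $\pi_0/n$ tends to that of $-\omega$ as $n\uparrow0$.

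**Theorem 1.** *Let $f,g$ be messages.*

*(a) For $n\le0$ and $T\in\mathbb T_0$,*
$$\chi_T(fg)=\chi_T(f)\chi_T(g),\qquad \chi_T(f^*)=\overline{\chi_T(f)},\qquad |\chi_T(f)|\le e^{n\ell(f)} . \tag{7}$$

*(b) For $n<0$, the measure $\pi_0$ has mass $2^n$, and $\int\chi_T(f)\,\pi_0(dT)=e^{n[f]}$.*

*(c) For $n=0$,*
$$[f]=\ln2+\ell(f)+\int\big(1-\operatorname{Re}\chi_T(f)\big)\,\omega(dT). \tag{8}$$

*(d) Conversely, let $m_1,\dots,m_r$ be arbitrary positive numbers. Suppose that (8) holds for all messages, with some positive measure and some functionals satisfying (7) with $n=0$. Then $m_1\le\dots\le m_r\le1$.*

### C. Proof of the representation

We iterate one scalar identity, proved in Appendix A.

**Lemma 1.** *Let $a,b>0$, let $C$ be real with $|C|<2\sqrt{ab}$, and put*
$$I_k(\theta)=C^k\int a^{(\theta-k)/2+is}\,b^{(\theta-k)/2-is}\,W_\theta(k,ds).$$
*For $\theta<1$ and $\theta\ne0$,*
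$$(a+b-C)^\theta=\mathbf 1_{\theta>0}\,(a^\theta+b^\theta)+\frac1{\Gamma(-\theta)}\sum_{k\ge0}I_k(\theta). \tag{9}$$
*Moreover,*
$$\ln\frac{a+b-C}{2\sqrt{ab}}=\int\Big(1-\cos\big(s\ln\tfrac ab\big)\Big)W_0(0,ds)-\sum_{k\ge1}I_k(0). \tag{10}$$
*The sums and integrals converge absolutely, jointly in $k$ and $s$.*

*Proof of Theorem 1.* (a) The functions $A_l$ and $B_l$ are multiplicative in $f$, and $E_{l+1}$ factorises over independent variables. A flip exchanges $A_l$ and $B_l$. The first two claims follow from (4) by downward induction on $l$.

The same induction gives
$$|\chi_T(f)|\le(A_lB_l)^{m_l/2},\qquad T\in\mathbb T_l . \tag{11}$$
Indeed, (11) at step $l+1$ and the Cauchy–Schwarz inequality give $|E_{l+1}\chi_{T_j}|\le(A_lB_l)^{m_{l+1}/2}$, and $\operatorname{Re}z+km_{l+1}/2=m_l/2$.

(b) We first show that, for $l=r,\dots,1$,
$$Z_l^{m_l}=A_l^{m_l}+B_l^{m_l}-\int\chi_T(f)\,\pi_l(dT),\qquad \pi_l(\mathbb T_l)=2-2^{m_l}<1. \tag{12}$$
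Put $a=A_l^{m_{l+1}}$, $b=B_l^{m_{l+1}}$ and $C=\int E_{l+1}\chi_T(f)\,\pi_{l+1}(dT)$. Then
$$Z_l^{m_{l+1}}=a+b-C. \tag{13}$$
For $l=r$ this holds with $C=0$. For $l<r$ it is the $E_{l+1}$-average of (12) at step $l+1$.

By (11), $\int|E_{l+1}\chi_T|\,d\pi_{l+1}\le\sqrt{ab}$. We may therefore raise (13) to the power $\theta_l$ with (9), and expand $C^k$ as a $k$-fold integral by Fubini's theorem. Since $\Gamma(-\theta_l)<0$, the result is the identity in (12). The mass of $\pi_l$ follows by taking $f=(1,1)$, for which every $\chi_T$ equals one.

Equation (13) now holds for $l=0$ too. Applying (9) with $\theta_0<0$ proves (b).

(c) Apply (10) to (13) with $l=0$. The left side of (10) is $m_1([f]-\ell(f))-\ln2$. The choice $f=(1,1)$ shows that the part $k\ge1$ of $m_1\omega$ has mass $(1-m_1)\ln2$. Adding this constant to both sides and taking real parts gives (8).

(d) Put $L(f)=[f]-\ln2-\ell(f)$. The hypothesis implies $L(g)\ge0$ and
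$$L(uu^*g)-L(uu^*)=\int|\chi(u)|^2\big(1-\operatorname{Re}\chi(g)\big)\,d\omega\ge0 .$$
Let $g$ depend only on $x_l$, and equal $(2,1)$ or $(1,2)$ with probability one half. The power mean $M_p=((1+2^p)/2)^{1/p}$ is strictly increasing in $p$. Since $L(g)=\ln(M_1/M_{m_l})$, we get $m_l\le1$.

For $l<r$, let $u$ depend only on $x_{l+1}$, and equal $(1,\varepsilon)$ or $(\varepsilon,1)$ with probability one half. As $\varepsilon\to0$, the difference above tends to $\ln(M_{m_{l+1}}/M_{m_l})$. Hence $m_l\le m_{l+1}$. ∎

From now on $n=0$.

### D. The replica symmetric and one-step cases

Take $f_\pm=e^{\pm h}/2\cosh h$, with the inverse temperature absorbed in $h$. For $r=0$ we find $\chi_s=e^{2ish}$ and $\omega(ds)=ds/(2s\sinh\pi s)$.

For $r=1$ and $m_1=m$, let $h$ have law $\rho$. The tree $T=(s;s_1,\dots,s_k)$ gives
$$\chi_T=\prod_y\Big(\int\rho(dh)\frac{e^{hy}}{(2\cosh h)^m}\Big)^{\nu(\{y\})},\qquad
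\nu=\Big(-\frac k2+is\Big)\delta_m+\Big(-\frac k2-is\Big)\delta_{-m}+\sum_{j=1}^k\delta_{2is_j}.$$
This is the integrand of the functional $c[\nu]$ of [1], and $\nu$ has total mass zero as required there. Only these atomic $\nu$, in which the mixed blocks have imaginary magnetisations, are needed.

## III. Expression of the free-energy functional

### A. Models and energetic contribution

Place a Poisson number of independent clauses, of mean $\alpha N$, on $N$ Ising spins. Each clause acts on $K$ independent uniform sites with a Boltzmann factor $\psi$. For $0<\beta<\infty$, the *standard models* are:

- **$K$-SAT**, $K\ge2$: $\psi=1-(1-e^{-\beta})\prod_j(1+J_j\sigma_j)/2$, with independent fair signs $J_j$.
- **The diluted $K$-spin model**, $K$ even: $\psi=\exp(\beta J\sigma_1\cdots\sigma_K)$, with $J$ a fair sign or a standard Gaussian. The case $K=2$ is the Viana–Bray model.

We call $F(\alpha)=\limsup_N N^{-1}E\ln Z_N$ the free-energy, where $Z_N$ is the partition function.

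An *order parameter* $\mathcal P$ is a message that also depends on a quenched variable $x_0$, with all real moments still finite after averaging over $x_0$. Outside $\|\cdot\|$, $[\,\cdot\,]$ and $\chi_T$, the symbol $E$ averages over quenched variables and clauses. For independent samples $f^j$ of $\mathcal P_j$, set
$$\mathcal E(\mathcal P_1,\dots,\mathcal P_K)=E\ln\Big\|\sum_\sigma\psi(\sigma)\prod_jf^j_{\sigma_j}\Big\|-\sum_jE[f^j],$$
and write $\mathcal E(\mathcal P)=\mathcal E(\mathcal P,\dots,\mathcal P)$.

### B. Entropic contribution

The *occupation density* of $\mathcal P$ is $c(T)=E\operatorname{Re}\chi_T(f)\in[-1,1]$. By (8), $\int(1-c)\,d\omega<\infty$. We call $\mathcal P$ *admissible* if $c\ge0$, and then define
$$S(c)=\ln2+\int\big(c\ln c+1-c\big)\,d\omega . \tag{14}$$
The integrand lies between $0$ and $1-c$. Thus $S$ is finite and strictly convex. Neither $S$ nor the admissible set depends on the model. For $r=0$, (14) is the replica symmetric entropy of [1].

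**Theorem 2.** *For every standard model, every $\alpha>0$ and every $0<\beta<\infty$,*
$$F(\alpha)=\inf\mathcal F(\mathcal P),\qquad \mathcal F(\mathcal P)=S(c)+\alpha\,\mathcal E(\mathcal P). \tag{15}$$
*The infimum is over $r$, the break-points and the admissible order parameters.*

### C. Results taken from the literature

**Normalisation.** Given $f$, let $Z=f_++f_-$. Call *tilted* the law under which $x_l$ has conditional density $(Z_l/Z_{l-1})^{m_l}$ given the earlier variables. Downward induction in (1) gives $\|ZX\|=\|Z\|\,\|X\|_{\rm tilted}$, also when $X$ involves further independent variables. In $\mathcal E$, and in $\Phi$ below, we may therefore replace $f$ by $(1\pm\mu)/2$. Here $\mu=(f_+-f_-)/Z$ follows the tilted law.

**Cascades** ([10], Theorems 2.9 and 4.4). Let $(V_\gamma)$ be the Ruelle cascade with parameters $m_1,\dots,m_r$. Attach independent copies of $x_l$ to its vertices of depth $l$.

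- One has $\ln\|X\|=E\ln\sum_\gamma V_\gamma X^\gamma$.
- Two leaves sampled from $V$ have their last common ancestor at depth $l$ with mean probability $w_l=m_{l+1}-m_l$, for $0\le l\le r$.
- Reweighting by $Z^\gamma$ gives, up to relabelling, a cascade with the same parameters whose variables follow the tilted law.

**The Mézard–Parisi formula.** From independent samples $f^2,\dots,f^K$ of $\mathcal P$, form the clause message
$$u_\sigma=\sum_{\sigma_2,\dots,\sigma_K}\psi(\sigma,\sigma_2,\dots,\sigma_K)\prod_{j\ge2}f^j_{\sigma_j}e^{-[f^j]}.$$
Let $u^1,u^2,\dots$ be independent copies, and let $D$ be Poisson with mean $\alpha K$. Put
$$\Phi(\mathcal P)=E[u^1\cdots u^D]-\alpha(K-1)\,\mathcal E(\mathcal P).$$
Then $F\le\Phi(\mathcal P)$ for the standard models [4,5,6]. The same bound holds for the antiferromagnet, $K=2$ and $J\equiv-1$ [5].

For the standard models, the limit defining $F$ exists and equals $\inf\Phi$ ([6], Theorem 2.1). That theorem allows $|\mu|=1$. Such trials are approximated by $(1-\varepsilon)\mu$, so the infimum over our order parameters is the same.

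## IV. Saddle-point equation

### A. One cavity step, and proof of Theorem 2

Fix any order parameter $\mathcal P$, and put $t(T)=E\chi_T(u)$. Changing the sign of $J_1$, or of $J$, flips $u$. By (7), $t$ is therefore real.

Let $f$ be a sample of another order parameter $\mathcal Q$, with density $c_{\mathcal Q}$. Subtracting (8) for $f$ from (8) for $fu$ gives
$$\mathcal E(\mathcal Q,\mathcal P,\dots,\mathcal P)=E[fu]-E[f]=E\ell(u)+\int c_{\mathcal Q}\,(1-t)\,d\omega . \tag{16}$$

Let $\mathcal P'$ be the order parameter $u^1\cdots u^D$. It has all real moments. By multiplicativity its density is
$$c'=Et^D=e^{-\alpha K(1-t)}>0,$$
so $\mathcal P'$ is admissible. By (8),
$$E[u^1\cdots u^D]=\ln2+\alpha K\,E\ell(u)+\int(1-c')\,d\omega .$$
Eliminating $E\ell(u)$ with (16), we obtain, for every $\mathcal Q$,
$$\Phi(\mathcal P)=\ln2+\int\big(c_{\mathcal Q}\ln c'+1-c'\big)\,d\omega+\alpha K\,\mathcal E(\mathcal Q,\mathcal P,\dots,\mathcal P)-\alpha(K-1)\,\mathcal E(\mathcal P). \tag{17}$$

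*Upper bound.* If $\mathcal P$ is admissible, the choice $\mathcal Q=\mathcal P$ yields
$$\mathcal F(\mathcal P)-\Phi(\mathcal P)=\int\Big(c\ln\frac c{c'}-c+c'\Big)\,d\omega\ \ge\ 0, \tag{18}$$
because $\omega$ is positive. Hence $F\le\mathcal F(\mathcal P)$.

*Lower bound.* The choice $\mathcal Q=\mathcal P'$ yields
$$\mathcal F(\mathcal P')-\Phi(\mathcal P)=\alpha\big\{\mathcal E(\mathcal P')-K\mathcal E(\mathcal P',\mathcal P,\dots,\mathcal P)+(K-1)\mathcal E(\mathcal P)\big\}. \tag{19}$$
The sign of (19) follows from the convexity argument of [4,5]. Normalise the messages, pass to the cascade and expand the logarithm. This gives
$$\mathcal E(\mathcal P_1,\dots,\mathcal P_K)=\text{const}-\sum_{p\ge1}a_p\,E\sum_{\gamma_1,\dots,\gamma_p}V_{\gamma_1}\cdots V_{\gamma_p}\prod_{j=1}^KQ_j .$$

- For $K$-SAT, $a_p=(1-e^{-\beta})^p/p$ and $Q_j=E\prod_{i\le p}\big((1+J_j\mu_j^{\gamma_i})/2\big)\ge0$.
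- For the $K$-spin model, $a_p=E(-\tanh\beta J)^p/p$ and $Q_j=E\prod_{i\le p}\mu_j^{\gamma_i}$.

In both cases the $a_p$ are non-negative and summable. Also $y^K-Kyx^{K-1}+(K-1)x^K\ge0$ when $x,y\ge0$ or $K$ is even. So (19) is non-positive, and $\inf\mathcal F\le\inf\Phi=F$. ∎

By (18) and (19), a minimiser of $\mathcal F$ at fixed break-points satisfies
$$c=\exp\big(-\alpha K(1-t)\big)\qquad\omega\text{-almost everywhere}. \tag{20}$$
This is the saddle-point equation of [1], now at any number of steps.

### B. Size of the one-step order parameter

Let $r=1$. After normalisation a message is a field distribution $\rho$, and $\mathcal P$ is a law on such distributions. The bounded functionals $\chi_T$ are continuous in the labels, are closed under products and conjugation, and determine $\rho$. For flip-symmetric $\mathcal P$, the monotone class theorem therefore shows that (20) is equivalent to $\mathcal P'=\mathcal P$.

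Wong and Sherrington [14] looked for solutions carried by a one-parameter family of distributions, as happens in the SK model. Monasson expected this to be insufficient in general.

**Theorem 3.** *Consider $K$-SAT or the $\pm1$ Viana–Bray model, with $\alpha>0$, $0<\beta<\infty$, $r=1$ and $0<m<1$. Suppose that $\mathcal P'=\mathcal P$ and that $\mathcal P$ is not carried by Dirac distributions. Then the support of $\mathcal P$ has infinite Hausdorff dimension in the bounded-Lipschitz distance.*

In particular, no closed finite-dimensional family carries such a solution. The proof is in Appendix B.

## V. Application to the dependence on connectivity

### A. Concavity, and fixed connectivity

Let $F^{\rm reg}_d$ be the free-energy of the configuration model in which each spin belongs to exactly $d$ clauses. For the standard models with bounded clauses, and for the antiferromagnet, the interpolation bound of [13] reads
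$$F_d^{\rm reg}\le E[u^1\cdots u^d]-\frac dK(K-1)\,\mathcal E(\mathcal P)\qquad\text{for every }\mathcal P. \tag{21}$$

**Theorem 4.** *(a) For every standard model, $F$ is concave in $\alpha$. For $K$-SAT, the limiting minimal number of violated clauses per variable is convex in $\alpha$.*

*(b) For $K$-SAT and the $\pm1$ even-spin models, and for every even $d\ge2$,*
$$\frac{F^{\rm reg}_d-\ln2}{d}\le\frac{F\big((d-1)/K\big)-\ln2}{d-1}.$$

Per clause, a $d$-regular instance is thus at least as frustrated as a Poissonian one of mean connectivity $d-1$.

*Proof.* (a) By (15), $F$ is an infimum of affine functions of $\alpha$. The ground-state energy per variable differs from $-F/\beta$ by at most $\beta^{-1}\ln2$. Let $\beta\to\infty$.

(b) Let $\mathcal P$ be admissible. By (8) and (16), the right side of (21) equals
$$\ln2+\frac dK\,\mathcal E(\mathcal P)+\int\big(1-t^d-dc(1-t)\big)\,d\omega .$$
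Since $d$ is even, the integrand is concave in $t$, with maximum $1-dc+(d-1)c^{d/(d-1)}$. This function of $c$ vanishes at $c=1$ together with its derivative. Its second derivative is at most $d/((d-1)c)$ on $(0,1]$. It is therefore at most $\frac d{d-1}(c\ln c+1-c)$. Since $\omega$ is positive,
$$F^{\rm reg}_d-\ln2\le\frac d{d-1}\Big(S(c)-\ln2+\frac{d-1}K\,\mathcal E(\mathcal P)\Big). \tag{22}$$
Now apply Theorem 2. ∎

### B. Comparison with infinite connectivity

Let $F_{SK}(b)$ be the limiting free-energy for the Boltzmann factor $\exp(bN^{-1/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j)$, with standard Gaussians $g_{ij}$. Take $0=q_{-1}\le q_0\le\dots\le q_r\le1$ and standard Gaussian variables $x_0,\dots,x_r$. Set
$$h=b\sum_{l=0}^r\sqrt{q_l-q_{l-1}}\;x_l .$$
Parisi's formula [9] states that $F_{SK}(b)$ is the infimum, over $r$, the break-points and the $q_l$, of
$$\Pi=E\ln\|2\cosh h\|+\frac{b^2}4\Big(1-2q_r+\sum_{l=0}^rw_lq_l^2\Big). \tag{23}$$
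Parisi's constant is $P_*=\lim_{b\to\infty}F_{SK}(b)/b\simeq0.7632$.

**Theorem 5.** *Let $K=2$, and let $J$ be a fair sign, a standard Gaussian, or $-1$. For every mean connectivity $d=2\alpha>0$ and every $0<\beta<\infty$,*
$$F\le F_{SK}\big(\beta\sqrt d\,\big).$$
*For fixed even connectivity $d\ge2$, with $J$ a fair sign or $-1$,*
$$F_d^{\rm reg}-\ln2\le\frac d{d-1}\Big(F_{SK}\big(\beta\sqrt{d-1}\,\big)-\ln2\Big).$$

The proof inserts the Gaussian order parameter in $\mathcal F$. It does not use the lower bound of [6].

*Proof.* Put $b=\beta\sqrt d$ and $f^{(v)}=(e^{\sqrt v\,h},e^{-\sqrt v\,h})$. Let $\mathcal P$ be the order parameter $f^{(1)}$. Let $\mu=\tanh h$ follow the tilted law, and put $p_l=E\mu^\gamma\mu^{\gamma'}$ for leaves whose last common ancestor has depth $l$.

*Step 1: the entropy.* The number $c_v=E\chi_T(f^{(v)})$ is real by symmetry. Gaussian fields add, so $c_{v+v'}=c_vc_{v'}$. Hence $c_v=c_{v/2}^2\in[0,1]$, and $c_v=c^v$ with $c=c_1$. In particular $\mathcal P$ is admissible.

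The function $E\ell(f^{(v)})$ is linear in $v$. By (8), $\varphi(v)=E[f^{(v)}]$ satisfies
$$\varphi(v)=\ln2+v\,E\ell(f^{(1)})+\int(1-c^v)\,d\omega .$$
We may differentiate under the integral because $-c^v\ln c\le(1-c^v)/v$. This gives $S(c)=\varphi(1)-\varphi'(1)$.

Gaussian integration by parts in the cascade, followed by the reweighting property, gives $\varphi'(1)=\frac{b^2}2(q_r-\sum_lw_lp_lq_l)$. Therefore
$$S(c)=E\ln\|2\cosh h\|-\frac{b^2}2\Big(q_r-\sum_lw_lp_lq_l\Big). \tag{24}$$

*Step 2: the energy of one bond.* Let $h'$ be an independent copy of $h$. For real $j$,
$$\sum_{\sigma,\tau}e^{j\sigma\tau+\sigma h+\tau h'}=e^{j}\,2\cosh(h+h')+e^{-j}\,2\cosh(h-h').$$
Introduce the messages $e_j=(e^j,e^{-j})$ and $y=(2\cosh(h+h'),\,2\cosh(h-h'))$. Then
$$\mathcal E(\mathcal P)=E\,G(\beta J),\qquad G(j)=E[e_jy]-E[y].$$

At every step, $x_l+x_l'$ and $x_l-x_l'$ are independent and have the same law. Hence $y$ is the product of $a=(2\cosh\sqrt2h,\,1)$ and the flip of an independent copy of $a$. By (7),
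$$E\chi_T(y)=|E\chi_T(a)|^2\ge0.$$
By (4), $\chi_T(e_j)=e^{i\kappa(T)j}$ with $\kappa(T)$ real. Also $\ell(e_j)=0$. Thus (8) gives
$$G(j)=\int|E\chi_T(a)|^2\,\big(1-\cos\kappa(T)j\big)\,\omega(dT).$$
Since $1-\cos kx\le k^2(1-\cos x)$, we get $G(j)\le k^2G(j/k)$ for every positive integer $k$.

On the other hand, normalisation gives
$$G(j)=E\ln\Big(\cosh j+\sinh j\sum_\gamma V_\gamma\,\mu^\gamma\mu'^\gamma\Big).$$
This function is smooth and even, with $G(0)=0$ and $G''(0)=1-\sum_lw_lp_l^2$. Letting $k\to\infty$ yields $G(j)\le j^2G''(0)/2$. As $EJ^2=1$,
$$\frac d2\,\mathcal E(\mathcal P)\le\frac{b^2}4\Big(1-\sum_lw_lp_l^2\Big). \tag{25}$$

*Step 3: conclusion.* Adding (24) and (25) gives
$$S(c)+\frac d2\,\mathcal E(\mathcal P)\le\Pi-\frac{b^2}4\sum_lw_l(p_l-q_l)^2\le\Pi .$$
By (18), the left side is at least $F$. Taking the infimum of $\Pi$ proves the first claim. The second follows from (22), with $d-1$ in place of $d$ in the calculation above.

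The derivations of (18) and (22) used random signs only to make $t$ real. For $J\equiv-1$, $t$ is still real because $h$ is symmetric. ∎

**Corollary.** *Fix $\varepsilon>0$. For every $d>0$, with probability tending to one,*
$$\operatorname{MaxCut}\big(G(N,d/N)\big)\le N\Big(\frac d4+P_*\sqrt{\frac d4}+\varepsilon\Big).$$
*For every even $d\ge2$, with probability tending to one, no cut of a random $d$-regular graph contains more than a fraction $\frac12+P_*/\sqrt{d-1}+\varepsilon$ of the edges.*

*Proof.* The size of a cut is half the number of edges plus $\frac12\sum_{ij}(-\sigma_i\sigma_j)$, the sum running over the edges. This sum is at most $\beta^{-1}\ln Z_N$ for $J\equiv-1$. Theorem 5 with $\beta\to\infty$ gives both bounds in expectation for the multigraph models.

The maximum cut concentrates by bounded differences. The Poissonian multigraph can be coupled with $G(N,d/N)$ up to $o(N)$ edges. The configuration model is simple with probability bounded away from zero. ∎

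By [12], $P_*$ cannot be replaced by a smaller constant independent of $d$.

## VI. Conclusion

Under Parisi's scheme, the multi-level gas has an exact continuation to $n\le0$. Its levels are labelled trees, and its occupation densities are characteristic functions of the field distributions. At $n=0$ the gas functional exceeds the cavity functional by the relative entropy (18) between an order parameter and its cavity iterate. Because the measure is positive, different models can be compared level by level.

Theorem 1 involves no model. The applications need Ising spins and a flip symmetry that makes $t$ real, so they do not cover a uniform field. We have not shown that the infimum (15) is attained. We have not proved Theorem 4(b) for odd $d$, or an analogue of Theorem 5 for $K>2$.

## Appendix A: Proof of Lemma 1

Put $x=\ln(a/b)$ and $w=2\cosh(x/2)$. By homogeneity we may assume $ab=1$, so that $a+b=w$ and $|C|<2$. Euler's beta integral and Fourier inversion give, for $\lambda>0$,
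$$\Gamma(\lambda)\,w^{-\lambda}=\int\Big|\Gamma\Big(\frac\lambda2+is\Big)\Big|^2e^{isx}\,\frac{ds}{2\pi}. \tag{A1}$$
We insert this in the binomial series
$$(w-C)^\theta=\sum_{k\ge0}\frac{\Gamma(k-\theta)}{k!\,\Gamma(-\theta)}\,C^kw^{\theta-k}.$$
Every term with $k>\theta$ becomes $I_k(\theta)/\Gamma(-\theta)$. For these terms $W_\theta(k,\mathbb R)=\Gamma(k-\theta)2^{\theta-k}/k!$, which gives absolute convergence.

It remains to treat $k=0$ when $0<\theta<1$. The function $H(x)=w^\theta-2\cosh(\theta x/2)$ decays exponentially, as do its derivatives. Direct differentiation gives
$$\frac{\theta^2}4H-H''=\theta(\theta-1)\,w^{\theta-2}.$$
Take Fourier transforms and use (A1) with $\lambda=2-\theta$. We have
$$\Gamma(2-\theta)=\theta(\theta-1)\Gamma(-\theta),\qquad \big|\Gamma(1-\tfrac\theta2+is)\big|^2=\big(\tfrac{\theta^2}4+s^2\big)\big|\Gamma(-\tfrac\theta2+is)\big|^2.$$
The transform of $H$ is therefore $|\Gamma(-\theta/2+is)|^2/\Gamma(-\theta)$. Since $2\cosh(\theta x/2)=a^\theta+b^\theta$, this proves (9).

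For (10), write
$$\ln\frac{w-C}2=\ln\cosh\frac x2-\sum_{k\ge1}\frac{C^kw^{-k}}k .$$
By (A1), the $k$-th term of the sum is $I_k(0)$. The second derivative of $\ln\cosh(x/2)$ is $w^{-2}=\int s^2\cos(sx)\,W_0(0,ds)$. Integrating twice from $x=0$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

Let $\Sigma$ be the support of $\mathcal P$. Given $D$ and the signs, the output of a cavity step depends continuously on its inputs. Every value of $D$ and every choice of signs has positive probability. Hence $\Sigma$ contains every finite product of clause messages with inputs in $\Sigma$. This includes the empty product $\delta_0$.

**Weak messages.** Choose a normalised message $f\in\Sigma$ with a non-Dirac field distribution. A clause with positive signs, one input $f$ and $K-2$ inputs $\delta_0$ sends the message $Mf$, where
$$M_{\sigma\tau}=1-2^{2-K}(1-e^{-\beta})\mathbf 1_{\sigma=\tau=+}\quad\text{($K$-SAT)},\qquad M_{\sigma\tau}=e^{\beta\sigma\tau}\quad\text{(Viana–Bray)}.$$
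Changing one sign gives $(Mf)^*$. So $\Sigma$ contains all finite products of the messages
$$v_j=(M^jf)(M^jf)^*,\qquad j\ge1.$$

The matrix $M$ is symmetric and invertible, with positive entries. It has orthogonal eigenvectors $e>0$ and $e'$, whose eigenvalues have a ratio $\lambda$ with $0<|\lambda|<1$. Write $f=a(e+\xi e')$. Here $a$ is bounded above and below by positive constants, and $\xi$ is bounded and non-constant.

The field $h=\frac12\ln(v_{j,+}/v_{j,-})$ of $v_j$ equals
$$\lambda^j\big(\eta(\xi-\xi')+O(|\lambda|^j)\big),\qquad \eta=\tfrac12\big(e'_+/e_+-e'_-/e_-\big)\ne0,$$
where $(a',\xi')$ is an independent copy of $(a,\xi)$.

**Additive coordinates.** For a message $v$ with bounded field $h$, put
$$\kappa_k(v)=\partial_y^k\,\ln E_1\big((v_+v_-)^{m/2}e^{yh}\big)\Big|_{y=0},\qquad k\ge1.$$
These numbers are unchanged by normalisation and add under products. They are Lipschitz functions of $\rho$ on the distributions supported in a fixed compact interval.

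We have $\kappa_k(v_j)=\lambda^{jk}(\gamma_k+o(1))$ as $j\to\infty$. Here $\gamma_k$ is the $k$-th cumulant of $\eta(\xi-\xi')$ under the weight $(aa')^m$. The corresponding cumulant generating function is real analytic, strictly convex and of at most linear growth. It is thus not a polynomial, and infinitely many $\gamma_k$ are non-zero.

Fix $p$, and choose $p$ such indices $k_1,\dots,k_p$. Put
$$\Lambda=\operatorname{diag}(\lambda^{k_i}),\qquad \gamma=(\gamma_{k_i})_i,\qquad U_j=(\kappa_{k_i}(v_j))_i=\Lambda^j(\gamma+o(1)).$$

**Filling an open set.** By Vandermonde's determinant, $\gamma,\Lambda\gamma,\dots,\Lambda^{p-1}\gamma$ is a basis of $\mathbb R^p$. For $j\ge j_0$, the vectors $\Lambda^{-j}U_j,\dots,\Lambda^{-j}U_{j+p-1}$ therefore form bases that are uniformly bounded, with uniformly bounded inverses. The lattices they generate have covering radius at most some $R$.

Suppose $|\Lambda^{-j}z|\le R\|\Lambda^{-p}\|$. Subtracting an integer combination of $U_j,\dots,U_{j+p-1}$ leaves a remainder $z'$ with $|\Lambda^{-j}z'|\le R$. The coefficients are bounded by an integer $B$ independent of $j$. The remainder satisfies the initial condition with $j+p$ in place of $j$.

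Iterating, every $z$ near $0$ can be written as $\sum_{j\ge j_0}n_jU_j$ with integers $|n_j|\le B$. So $z+B\sum_{j\ge j_0}U_j$ is a limit of the coordinates of the finite products $\prod_{j_0\le j\le j_1}v_j^{\,n_j+B}$.

These products lie in $\Sigma$, and their fields lie in one compact interval. The distributions in $\Sigma$ supported in that interval form a compact set. Its image under a Lipschitz map to $\mathbb R^p$ contains an open set. Hence $\Sigma$ has dimension at least $p$, for every $p$. ∎
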